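# Limits of Loopless Variance Reduced Stochastic ADMM With Two, Three, and Four Blocks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The loopless variance reduced stochastic ADMM (LVR-SADMM) of Liu *et al.* refreshes its snapshot and resets its multiplier with probability $p$. Its convergence theorem covers two blocks and requires a normalized step $s$ below $p/2$. The multiblock case was left open. We study how far both restrictions can be relaxed for a smooth strongly convex loss with a full row rank constraint matrix, a small learning rate, and a penalty that is large relative to $p$. With two blocks, a sufficiently small absolute constant can replace $p/2$. With three blocks, a restriction of order $p$ is both necessary and sufficient as $p\to0$. Under a polylogarithmic smallness condition on $p$, the method converges for all convex regularizers if $s\le(1-\varepsilon)(2+\sqrt3)p$, whereas a quadratic example diverges in mean square for all small $s\ge5.4p$. If the random reset is replaced by its mean, the two bounds meet at the asymptotic threshold $s/p=4+2\sqrt3$. With four blocks and small $p$, the method can diverge however small $s$ is.**

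***Index Terms*—Alternating direction method of multipliers (ADMM), loopless algorithm, lower bound, multiblock splitting, variance reduction.**

## I. Introduction

Many large-scale learning problems couple a finite-sum loss to nonsmooth regularizers through a linear constraint:

$$\min_{x,y}\Big\{f(x)+\sum_{i=1}^m h_i(y_i),\ \text{ s.t. } Ax+\sum_{i=1}^mB_iy_i=c\Big\},\qquad f=\frac1n\sum_{j=1}^nf_j. \tag{1}$$

We count $x$ as a block, so (1) has $m+1$ blocks. Graph-guided logistic regression has two. Three arise when a signal is split into components with different structure, such as a sparse part and a low-rank part.

SVRG-ADMM [2] solves the two-block problem by combining ADMM [3] with variance reduction. Liu *et al.* [1] replaced its outer loop by a coin flip, following [4]. In their LVR-SADMM, the coin triggers both a new snapshot and a reset of the multiplier.

### A. Motivations

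Let $\beta$ be the penalty parameter, $\eta$ the learning rate, and $\gamma$ the linearization constant. Define

$$\alpha=\eta/\gamma,\qquad s=\alpha\beta\|AA^T\|_2 .$$

Linearized ADMM normally allows $s$ of order one. However, [1, Theorem 1] requires $\gamma>2\beta\eta\|AA^T\|_2/p$, that is, $s<p/2$. Since $p$ is typically of order $1/n$, it matters whether this factor belongs to the method or to its analysis.

Moreover, [1] asks whether its results extend to more blocks. The direct extension of ordinary ADMM can diverge [5]. A reset damps the oscillation of the multiplier, so it might prevent this divergence. The two questions turn out to be linked: the factor $1/p$ is unnecessary for two blocks, but it is what a third block requires.

### B. Our Main Contributions

The following results hold under the assumptions in Section II-A.

1. *Two Blocks:* Linear convergence holds for every $p$ once $s$ is below an absolute constant (Theorem 1).
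2. *Three Blocks, Convergence:* If $p\ln^6(1/(\alpha\mu))$ is small, where $\mu$ is the strong convexity parameter, then $s\le3.73p$ suffices for arbitrary convex regularizers (Theorem 2).
3. *Three Blocks, Lower Bound:* For small $s\ge5.4p$, a quadratic problem in eight real variables diverges in mean square. For the averaged reset, the same example matches the convergence bound, including its constant (Theorem 3).
4. *More Blocks:* With four blocks and small $p$, decreasing $s$ does not restore convergence. No fixed $p<1$ works for all numbers of blocks (Proposition 1).

### C. Roadmap

Section II gives the assumptions and earlier work. Section III presents the algorithm and the convergence results, Section IV the lower bounds, and Section V the conclusion. All proofs are in the Appendices.

## II. Preliminaries

### A. Notations and Common Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the smallest eigenvalue of $AA^T$, and $q=1-p$. The expectation conditional on the first $k$ iterations is $\mathbb E_k$.

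*Assumption 1:* Each $f_j$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

*Assumption 2:* Each $h_i$ is closed, proper, and convex. Each $B_i$ has full column rank, and $A$ has full row rank.

*Assumption 3:* There are a feasible $(x^*,y^*)$ and a $\lambda^*$ with $\nabla f(x^*)=-\beta A^T\lambda^*$ and $-\beta B_i^T\lambda^*\in\partial h_i(y_i^*)$.

As in [1], we bound the learning rate from above and the penalty from below. For a small $a\in(0,1/4]$, we require

$$\alpha L\le a,\qquad pL\le a\beta\sigma. \tag{2}$$

### B. Related Work

The pseudo-inverse reset is due to Zheng and Kwok [2]. Three-block ADMM with one strongly convex block converges when the penalty is small, of order $\mu/\|A\|_2^2$ [6]. Arbitrary penalties are allowed in [7], where the last block has an identity matrix and a condition number close to one. Large penalties are treated in [8], where a smooth last block is minimized exactly. Deterministic damping of the multiplier is used for multiblock problems in [9].

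Between resets, two-block LVR-SADMM is a stochastic Arrow–Hurwicz iteration. The deterministic iteration converges when its dual step is restricted by strong convexity [10]. Recent work proves an $O(1/T)$ ergodic rate for its counterpart in matrix games [11], and logarithmic regret in general bilinear games [12].

### C. Comparison With Related Work

Our three-block theorem uses one stochastic gradient step on $x$ and no correction step. It allows $\beta\|A\|_2^2/\mu$ to grow faster than any power of $1/p$. Our two-block theorem includes gradient noise and random resets, which are absent from [10]–[12].

Bounding all lagged correlations of a subgradient sequence is the idea behind the multipliers of Zames and Falb [13] and Willems and Brockett [14]. It was brought to algorithm analysis in [15]. We use it to obtain an approximate equipartition of energy at each frequency. The additional ingredients are a bound on the propagation of random errors and an exact maximization of the energy supplied by the third block.

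## III. Multiblock Loopless Variance Reduction Stochastic ADMM

### A. The Algorithm

Algorithm 1 updates the $y$-blocks in turn. For $m=1$, it is [1, Algorithm 1].

**Algorithm 1** LVR-SADMM for Problem (1)

**Input:** $\beta,\eta,\gamma>0$, minibatch size $b$, $p\in(0,1]$, and arbitrary $x^0,\tilde x^0,y^0,\lambda^0$.

**For** $k=1,2,\dots$:

1. Independently draw a uniform minibatch $I_k$ of size $b$ and $\xi_k\sim\mathrm{Bernoulli}(p)$.
2. $\widetilde\nabla_k=\frac1b\sum_{j\in I_k}[\nabla f_j(x^{k-1})-\nabla f_j(\tilde x^{k-1})]+\nabla f(\tilde x^{k-1})$.
3. For $i=1,\dots,m$, let $y_i^k$ minimize
$$h_i(y)+\tfrac\beta2\Big\|Ax^{k-1}+\sum_{j<i}B_jy_j^k+B_iy+\sum_{j>i}B_jy_j^{k-1}-c+\lambda^{k-1}\Big\|^2.$$
4. $\bar\lambda^k=\lambda^{k-1}+Ax^{k-1}+\sum_iB_iy_i^k-c$.
5. $x^k=x^{k-1}-\alpha(\widetilde\nabla_k+\beta A^T\bar\lambda^k)$.
6. $\tilde x^k=(1-\xi_k)\tilde x^{k-1}+\xi_kx^{k-1}$.
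7. $\lambda^k=(1-\xi_k)\bar\lambda^k-(\xi_k/\beta)(A^T)^\dagger\nabla f(x^{k-1})$.

The *averaged reset* replaces $\xi_k$ by $p$ in step 7. It needs a full gradient in every iteration and serves only as a benchmark for the coin flip.

### B. Convergence Analysis

*1) Convergence Criterion:* Let $m\le2$. Put $K=\sqrt{\alpha\beta}A$, so that $\|K\|_2^2=s$, and define

$$z_k=\frac{x^k-x^*}{\sqrt\alpha},\quad \tilde z_k=\frac{\tilde x^k-x^*}{\sqrt\alpha},\quad \ell_k=\sqrt\beta(\lambda^k-\lambda^*),\quad u_k=\sqrt\beta(\bar\lambda^k-\lambda^*),$$

$$w_k=\sqrt\beta B_1(y_1^k-y_1^*),\quad v_k=\sqrt\beta B_2(y_2^k-y_2^*),\quad d_k=v_k-v_{k-1},\quad\Delta_k=z_k-z_{k-1}.$$

The centered objectives are

$$F(z)=f(x^*+\sqrt\alpha z)-f(x^*)-\sqrt\alpha\langle\nabla f(x^*),z\rangle,$$

$$H_i\big(\sqrt\beta B_i(y-y_i^*)\big)=h_i(y)-h_i(y_i^*)+\beta\langle\lambda^*,B_i(y-y_i^*)\rangle,$$

with $H_i=+\infty$ off the range of $B_i$. For $m=1$, set $v_k=0$ and let $H_2$ be the indicator of $\{0\}$. These functions and their conjugates are nonnegative.

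Let $g_k=\nabla F(z_{k-1})$, $r_k=-(K^T)^\dagger g_k$, and $n_k=\sqrt\alpha(\widetilde\nabla_k-\nabla f(x^{k-1}))$. The algorithm becomes

$$\begin{aligned}
&\rho_k:=Kz_{k-1}+w_k+v_k=u_k-\ell_{k-1},\qquad \Delta_k=-K^Tu_k-g_k-n_k,\\
&d_k-u_k\in\partial H_1(w_k),\qquad -u_k\in\partial H_2(v_k),\qquad e_k:=\ell_k-u_k=\xi_k(r_k-u_k).
\end{aligned}\tag{3}$$

With $\varphi(z)=\langle\nabla F(z),z\rangle\ge\alpha\mu\|z\|^2$, our criteria are

$$\Phi^k=\|z_k\|^2+\|v_k\|^2+\|\ell_k\|^2+\varphi(\tilde z_k)/p,$$

$$\Gamma_k=\varphi(z_{k-1})+\langle d_k-u_k,w_k\rangle-\langle u_k,v_k\rangle .$$

Each of the three terms of $\Gamma_k$ is a function value plus a conjugate value, so it is nonnegative.

*2) Multi-Iteration Analysis:* Fix a horizon $N$. For any sequence $X$, put $\|X\|_N^2=\sum_{k=1}^N\mathbb E\|X_k\|^2$. Define

$$\mathcal E_k=\mathbb E(\|z_k\|^2+\|v_k\|^2+\|\ell_k\|^2),\qquad G=\sum_{k=1}^N\mathbb E\Gamma_k,\qquad U=\|u\|_N^2,$$

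$$\mathcal D=\Phi^0+\max_{0\le k\le N}\mathcal E_k+G+pU .$$

*Lemma 1 (Energy Inequality):* Under (2),

$$\|g\|_N^2+p\|r\|_N^2+\|n\|_N^2\le6a\mathcal D,\qquad \|e\|_N^2\le p\|r-u\|_N^2\le2\mathcal D, \tag{4}$$

$$\mathcal E_N+G+pU\le\Phi^0+\mathcal T,\qquad \mathcal T:=\|\Delta\|_N^2-\|\rho-d\|_N^2-2\sum_{k=1}^N\mathbb E\langle d_k,Kz_{k-1}\rangle. \tag{5}$$

For the averaged reset, $pU$ in (5) can be replaced by $(2-p-\sqrt a)pU$.

We estimate $\mathcal T$ frequency by frequency. Write $\hat X(\omega)=\sum_{k=1}^NX_ke^{-\mathrm ik\omega}$, let $Z$ be the transform of $(z_{k-1})_{k=1}^N$, and put $\zeta=1-e^{-\mathrm i\omega}$. For complex random vectors, set $(X,Y)=\mathbb E\,X^*Y$ and $|X|^2=(X,X)$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$. Shifting indices gives

$$\hat\Delta=-\bar\zeta Z+E_z,\qquad\hat d=\zeta\hat v+E_v,\qquad\hat\rho=\zeta\hat u+E_u, \tag{6}$$

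$$E_z=z_Ne^{-\mathrm iN\omega}-z_0,\quad E_v=e^{-\mathrm i\omega}(v_Ne^{-\mathrm iN\omega}-v_0),\quad E_u=e^{-\mathrm i\omega}(\ell_Ne^{-\mathrm iN\omega}-\ell_0-\hat e).$$

For a scalar function $Q(\omega)$, let $[Q]$ be the supremum of the moduli of its Fourier coefficients.

*Lemma 2 (Equipartition):* Let $\Sigma=|Z|^2+|\hat v|^2-|\hat u|^2$ and

$$\mathcal N=(\hat d,\hat\rho)-|\zeta\hat v|^2-(\zeta\hat v,KZ)-(E_z,Z)-(E_v,KZ+\hat v)-(\hat n,Z)-(\hat u,E_u).$$

Then $[\zeta\Sigma]\le G+[\mathcal N]$ and $[(\hat u,\hat v)]\le2G+2[\mathcal N]$.

These lemmas lead to the two convergence theorems.

*Theorem 1 (Two Blocks):* There are absolute constants $a,C>0$ with the following property. Let $m=1$, and suppose that Assumptions 1–3, (2), and $s\le a$ hold. Then, for every $p\in(0,1]$ and every minibatch size,

$$\mathbb E\Phi^k\le C\exp\big(-k\min\{\alpha\mu,p\}/C\big)\Phi^0 .$$

*Discussion 1:* Let $\kappa_f=L/\mu$ and $\kappa_A=\|AA^T\|_2/\sigma$. The conditions of [1, Theorem 1] imply $\beta\sigma>pL$ and $s<p/2$, and hence $1/(\alpha\mu)>2\kappa_f\kappa_A$. In Theorem 1, taking $\beta=pL/(a\sigma)$ allows $1/(\alpha\mu)=O(\kappa_f+p\kappa_f\kappa_A)$. With $b=1$ and $p=1/(n+\sqrt{\kappa_f\kappa_A})$, the expected number of component gradients per digit is $O(n+\kappa_f+\sqrt{\kappa_f\kappa_A})$.

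*Theorem 2 (Three Blocks):* For every $\varepsilon\in(0,1/2]$, there is $a>0$ with the following property. Let $m=2$, and suppose that Assumptions 1–3 and (2) hold, together with

$$p\ln^6\frac1{\alpha\mu}\le a,\qquad s\le(1-\varepsilon)(2+\sqrt3)\,p. \tag{7}$$

Then

$$\sup_k\mathbb E\Phi^k\le7\Phi^0,\qquad\sum_{k\ge1}\mathbb E\big(\Gamma_k+\varepsilon p\|u_k\|^2\big)\le4\Phi^0. \tag{8}$$

Thus $(x^k,\lambda^k)\to(x^*,\lambda^*)$ in mean square and almost surely. The objective error and the constraint residual tend to zero almost surely. If $(B_1\ B_2)$ has full column rank, $\mathbb E\Phi^k$ tends to zero linearly.

For the averaged reset, the same conclusions hold with $4+2\sqrt3$ in place of $2+\sqrt3$.

## IV. Lower Bounds for Three or More Blocks

All examples have $f_j(x)=\frac\mu2\|x\|^2$, $h_i=0$, and $c=0$, so there is no gradient noise. We say that the method *diverges* if, for some initial point,

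$$\limsup_k\big(\mathbb E\|x^k-x^*\|^2\big)^{1/k}>1.$$

### A. Three Blocks

Identify $\mathbb C$ with $\mathbb R^2$, and take $x\in\mathbb C^2$ and $y_1,y_2\in\mathbb C$. Put

$$c_1=\frac{3-\sqrt3}6,\qquad c_2=\frac1{\sqrt3}-\frac12,\qquad\vartheta=\arcsin\sqrt{c_2s}.$$

Let $\Pi$ be the orthogonal projector onto the complex line through $(\sqrt{c_1},\ \mathrm i\sqrt{1-c_1})^T$, and set

$$A=\Pi+\sqrt s\,(I-\Pi),\qquad B_1=(-\sin\vartheta,\cos\vartheta)^T,\qquad B_2=(0,1)^T. \tag{9}$$

For $0<s<1$, we have $\|A\|_2=1$, and both $A$ and $(B_1\ B_2)$ are invertible.

*Theorem 3:* Consider (9) with $\alpha\beta=s$ and $0<\alpha\mu\le s^{200}$.

1. There is an absolute $s_0>0$ such that Algorithm 1 diverges whenever $5.4p\le s\le s_0$.
2. For every $\varepsilon>0$, there is $s_\varepsilon>0$ such that the method with the averaged reset diverges whenever $(1+\varepsilon)(4+2\sqrt3)p\le s\le s_\varepsilon$.

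*Remark 1:* The exponent 200 is not optimized. For $\alpha\mu=s^{200}$ and small $s$, the example meets every hypothesis of Theorem 2 except the bound on $s/p$. Hence $4+2\sqrt3\approx7.46$ is the best constant for the averaged reset. For the coin flip, the best constant lies between $2+\sqrt3\approx3.73$ and $5.4$. In particular, randomizing the reset strictly reduces the admissible range.

### B. Four or More Blocks

*Proposition 1:* Take $A=I$. In each case below, there are $B_1,\dots,B_m$ and $a>0$ such that Algorithm 1 diverges for all parameters satisfying (2) and $s\le a$.

1. $m=3$, uniformly for $0<p\le a$.
2. $m\ge5$ and a fixed $p$ with $1-p>\frac12(\sec^m(\pi/m)-1)$.

The first case is a short consequence of the example in [5]. The bound in the second is asymptotic to $\pi^2/(4m)$.

## V. Conclusion and Further Work

Under (2), the restriction $s=O(p)$ of [1] can be removed for two blocks. For small $p$, it is necessary for three blocks and insufficient for four. It is sufficient for three under (7).

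We have not determined the exact three-block constant for the coin flip, or whether the logarithmic condition in (7) is needed. The constants $a$ are not computed, so Theorem 1 improves the order of the restriction in [1] without covering its whole explicit parameter range. The momentum variants of [1] also remain to be studied.

## Appendix A: Common Estimates

*Proof of Lemma 1:* Cocoercivity and (2) give $\|g_k\|^2\le a\varphi(z_{k-1})$ and $p\|r_k\|^2\le a\varphi(z_{k-1})$. Cocoercivity of each $\nabla f_j$ gives

$$\mathbb E_{k-1}\|n_k\|^2\le2a\big(\varphi(z_{k-1})+\varphi(\tilde z_{k-1})\big).$$

Summing $\mathbb E\varphi(\tilde z_k)=q\,\mathbb E\varphi(\tilde z_{k-1})+p\,\mathbb E\varphi(z_{k-1})$ yields

$$\frac1p\mathbb E\varphi(\tilde z_N)+\sum_{k=1}^N\mathbb E\varphi(\tilde z_{k-1})\le\Phi^0+G. \tag{10}$$

Since $u_k$ and $r_k$ are independent of $\xi_k$, (4) follows.

By (3),

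$$\Gamma_k=-\langle\Delta_k+n_k,z_{k-1}\rangle-\langle u_k,\rho_k\rangle+\langle d_k,\rho_k-Kz_{k-1}-v_k\rangle .$$

Completing squares gives

$$\begin{aligned}
&2\Gamma_k+\|z_k\|^2+\|v_k\|^2+\|u_k\|^2+\|\rho_k-d_k\|^2\\
&\quad=\|z_{k-1}\|^2+\|v_{k-1}\|^2+\|\ell_{k-1}\|^2+\|\Delta_k\|^2-2\langle d_k,Kz_{k-1}\rangle-2\langle n_k,z_{k-1}\rangle .
\end{aligned}$$

Take expectations, use $\mathbb E\|\ell_k\|^2\le q\,\mathbb E\|u_k\|^2+a\,\mathbb E\Gamma_k$, and sum to obtain (5). For the averaged reset, use instead

$$\|qu_k+pr_k\|^2\le(q^2+\sqrt a\,p)\|u_k\|^2+(\sqrt a+a)\Gamma_k.\qquad\blacksquare$$

*Proof of Lemma 2:* Let $Q_0=(\hat g,Z)$, $Q_1=(\hat d-\hat u,\hat w)$, and $Q_2=-(\hat u,\hat v)$. Each Fourier coefficient of $Q_0$ has the form $\sum_k\mathbb E\langle g_k,z_{k+j-1}\rangle$, with $1\le k,k+j\le N$. By the Fenchel–Young inequality and $F,F^*\ge0$, it is at most

$$\sum_{k=1}^N\mathbb E\big(F^*(g_k)+F(z_{k-1})\big)=\int Q_0 .$$

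The same argument applies to $Q_1$ and $Q_2$. The three upper bounds are nonnegative and sum to $G$.

Equations (3) and (6), with $\zeta+\bar\zeta=|\zeta|^2$, give

$$Q_0+Q_1+Q_2=-(\hat\Delta+\hat n,Z)-(\hat u,\hat\rho)+(\hat d,\hat\rho-KZ-\hat v)=\zeta\Sigma+\mathcal N .$$

Thus $T_j:=\int e^{\mathrm ij\omega}\zeta\Sigma\le G+[\mathcal N]$ for all $j$. Since $\Sigma$ is real and even, $T_{1-j}=-T_j$. This proves the first claim. The coefficients of $Q_2=\zeta\Sigma+\mathcal N-Q_0-Q_1$ then lie between $-2G-2[\mathcal N]$ and $G$. $\blacksquare$

*Remainders:* Write $e_k=p(r_k-u_k)+n'_k$, where $n'_k=(\xi_k-p)(r_k-u_k)$. For the averaged reset, $n'_k=0$. Both $n_k$ and $n'_k$ are martingale differences. Hence $|\hat n|=\|n\|_N$ and $|\hat n'|\le\sqrt{2\mathcal D}$ at every frequency, and

$$|E_z|,|E_v|\le2\sqrt{\mathcal D},\qquad|E_u|\le4\sqrt{\mathcal D}+p|\hat r-\hat u|,\qquad\int p^2|\hat r-\hat u|^2\le2p\mathcal D. \tag{11}$$

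Each Fourier coefficient of $(E_z,Z)$ or $(E_v,KZ+\hat v)$ is a sum of at most four expected inner products of iterates. It is therefore $O(\mathcal D)$ when $s\le1$.

*Test functions:* Let $\|W\|_{\mathcal W}$ be the sum of the moduli of the Fourier coefficients of $W$. This norm is submultiplicative, and $|\int WQ|\le\|W\|_{\mathcal W}[Q]$. For a fixed smooth, compactly supported $\Theta$ on $\mathbb C$, $0<\tau\le1$, and $0<\delta\le1/4$,

$$\|\Theta(\zeta/\tau)\|_{\mathcal W}=O(1),\qquad\Big\|\frac{\bar\zeta}{|\zeta|+\delta}\Big\|_{\mathcal W}=O\Big(\ln\frac1\delta\Big). \tag{12}$$

Indeed, the first function has support of length $O(\tau)$ and second derivative $O(\tau^{-2})$. Its coefficients are $O(\min\{\tau,1/(\tau j^2)\})$. The second is bounded by one and has variation $O(1)$, and its derivative has variation $O(1/\delta)$. Its coefficients for $j\ne0$ are $O(\min\{1/|j|,1/(\delta j^2)\})$.

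*Reduction:* To prove Theorems 1 and 2, it suffices to show, for every $N$, that

$$\mathcal E_N+G+\varepsilon pU\le\Phi^0+\tfrac\varepsilon2\mathcal D, \tag{13}$$

where $\varepsilon=1/2$ for Theorem 1. Indeed, (13) gives

$$\mathcal E_N+\tfrac12(G+\varepsilon pU)\le\tfrac54\Phi^0+\tfrac14\max_{k\le N}\mathcal E_k .$$

Maximizing over horizons gives $\max_k\mathcal E_k\le2\Phi^0$, and then (10) gives (8).

By (8), the sequences $z,u,r,\ell$, and $w+v$ are square summable in expectation. Moreover, $\sum_k\mathbb E(H_1(w_k)+H_2(v_k))<\infty$. This proves the stated limits.

For $m=1$, (8) and (10) give $\sum_k\mathbb E\Phi^k\le M\Phi^0$ with $M=O(1/(\alpha\mu)+1/p)$. If $m=2$ and $(B_1\ B_2)$ has full column rank, then $\|v_k\|$ is at most a constant times $\|w_k+v_k\|$, so the bound holds with some finite $M$.

These estimates hold from every initial state. Conditioning therefore gives $\mathbb E\Phi^k\le7\mathbb E\Phi^j$ for $j\le k$, and hence $(k+1)\mathbb E\Phi^k\le7M\Phi^0$. Thus $\mathbb E\Phi^k$ halves every $\lceil14M\rceil$ iterations.

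## Appendix B: Proof of Theorem 1

Here $v=d=0$, and all implied constants are absolute. Note that $\mathbb E\|u_k\|^2\le\mathcal E_k+pU\le\mathcal D$.

*Step 1 (Propagation of random errors).* Let $X_k=(z_k,u_k)$ and

$$P(z,u)=\|z\|^2+\|u\|^2+\langle Kz,u\rangle .$$

This form lies between $\frac12$ and $\frac32$ times the squared norm. For $0\le l\le k-2$, let bars denote $\mathbb E_l$. From (3),

$$\bar u_k-\bar u_{k-1}=K\bar z_{k-1}+\bar w_k+p(\bar r_{k-1}-\bar u_{k-1}),\qquad\bar z_k-\bar z_{k-1}=-K^T\bar u_k-\bar g_k .$$

Consequently,

$$P(\bar X_{k-1})-P(\bar X_k)=\langle\bar g_k,\bar z_{k-1}+\bar z_k\rangle-\langle\bar w_k+p(\bar r_{k-1}-\bar u_{k-1}),\bar u_{k-1}+\bar u_k\rangle .$$

The Fenchel–Young and Jensen inequalities bound the terms without $p$. For example,

$$-\langle\bar w_k,\bar u_{k-1}\rangle\le\mathbb E_l\big(H_1(w_k)+H_1^*(-u_{k-1})\big)\le\mathbb E_l(\Gamma_k+\Gamma_{k-1}).$$

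Put $P_{k,l}=\mathbb EP(\mathbb E_lX_k)$. We obtain $P_{k-1,l}-P_{k,l}\le b_k$, where $b_k$ is an absolute constant times

$$\mathbb E\big(\Gamma_{k-1}+\Gamma_k+\varphi(z_k)+p\|u_{k-1}\|^2+p\|u_k\|^2\big).$$

This bound does not depend on $l$. Also $\sum_{k=2}^Nb_k=O(\mathcal D)$, since $\varphi(z_N)\le a\|z_N\|^2$.

For each $1\le j<N$, orthogonality of martingale increments now gives

$$\begin{aligned}
\sum_{l=1}^{N-j}\mathbb EP\big((\mathbb E_l-\mathbb E_{l-1})X_{l+j}\big)&=\sum_{l=1}^{N-j}(P_{l+j,l}-P_{l+j,l-1})\\
&\le\sum_{l=1}^{N-j}(P_{l+j,l}-P_{l+j-1,l-1}+b_{l+j})=O(\mathcal D).
\end{aligned}\tag{14}$$

Consider $\sum_l\mathbb E\langle n_l,z_{l+j}\rangle$ and $\sum_l\mathbb E\langle n'_l,u_{l+j}\rangle$. They vanish for $j<0$, and have modulus at most $\|n\|_N^2$ for $j=0$. For $j\ge1$, replace the second factors by their increments $\mathbb E_l-\mathbb E_{l-1}$. The Cauchy–Schwarz inequality and (14) bound both sums by $O(\mathcal D)$, uniformly in $j$.

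The other terms of $E_u$ contribute $O(\mathcal D)$ to each coefficient of $(\hat u,E_u)$. Lemma 2 therefore yields

$$[(\hat n,Z)]+[(\hat u,E_u)]+[\zeta\Sigma]=O(\mathcal D). \tag{15}$$

*Step 2 (Frequency splitting).* Choose a smooth cutoff $\chi=\Theta(\zeta/a^{1/4})\in[0,1]$. It equals one for $|\zeta|\le a^{1/4}$ and zero for $|\zeta|\ge2a^{1/4}$. By (6),

$$|\hat\Delta|^2-|\hat\rho|^2\le\bar\zeta\cdot\zeta\Sigma-2\operatorname{Re}\big(\zeta(Z,E_z)+\bar\zeta(\hat u,E_u)\big)+|E_z|^2 .$$

Since $\|\zeta\chi\|_{\mathcal W}=O(a^{1/4})$, (11) and (15) give

$$\int\chi(|\hat\Delta|^2-|\hat\rho|^2)\le O(a^{1/4}\mathcal D).$$

Where $\chi<1$, we have $s|\hat u|^2\le\sqrt a\,|\zeta\hat u|^2$. Hence

$$|\hat\Delta|^2\le4\sqrt a\,(|\hat\rho|^2+|E_u|^2)+2|\hat g+\hat n|^2 .$$

If $4\sqrt a\le1$, the integral with weight $1-\chi$ is at most $O(\sqrt a\,\mathcal D)$. Thus $\mathcal T\le O(a^{1/4}\mathcal D)$, and (5) implies (13) for small $a$. $\blacksquare$

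## Appendix C: Proof of Theorem 2

We use only $\|K\|_2^2\le s$, so replace $s$ by its assumed upper bound. Then $p\le s\le8p$. Set

$$\delta=\min\{\alpha\mu,p\},\qquad\Lambda=\ln\frac1\delta,\qquad\theta=\frac{|\zeta|^2}{|\zeta|+\delta},$$

$$J=\sqrt s\int\theta(|Z|^2+|\hat v|^2),\qquad\mathcal D'=\mathcal D+J .$$

Below, $o(1)$ refers to $a\to0$, uniformly in the instance and in $N$. The hypotheses imply $p\le a$ and $p\Lambda^6=o(1)$.

*Step 1 (Rough bounds).* We have $\delta\int|Z|^2\le G$ and $|\zeta|\le\theta+\delta$. Young's inequality gives

$$2|(\zeta\hat v,KZ)|\le\sqrt s\,\theta(|Z|^2+|\hat v|^2)+2\sqrt s\,\delta|Z|^2. \tag{16}$$

Since $\int(E_v,KZ)=O(\sqrt s\,\mathcal D)$,

$$\mathcal T=\int\mathcal I+o(\mathcal D),\qquad\mathcal I:=|\hat\Delta|^2-|\hat\rho-\hat d|^2-2\operatorname{Re}(\zeta\hat v,KZ). \tag{17}$$

By (3) and (4), $\|\Delta\|_N^2=O(\mathcal D)$. Hence (5) and (16) imply $\|\rho-d\|_N^2=O(\mathcal D')$.

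As in the classical analysis [3], monotonicity of $\partial H_2$ gives $\langle u_k-u_{k-1},d_k\rangle\le0$ for $k\ge2$. Since $u_k-u_{k-1}=\rho_k+e_{k-1}$, we get $\|d_k\|\le\|\rho_k-d_k\|+\|e_{k-1}\|$. Also $\mathbb E\|d_1\|^2\le4\mathcal D$. Therefore

$$\|d\|_N^2+\|\rho\|_N^2+\int|\zeta|^2(|Z|^2+|\hat v|^2+|\hat u|^2)=O(\mathcal D'). \tag{18}$$

*Step 2 (Equipartition).* By (16), (18), and Appendix A, the first five terms of $\mathcal N$ have Fourier coefficients $O(\mathcal D')$. For the last two, the Cauchy–Schwarz inequality gives

$$\Big(\int|Z|\Big)^2\le\int\frac1{|\zeta|+\delta}\int(\theta+2\delta)|Z|^2=O(\Lambda p^{-1/2}\mathcal D'),$$

$$\Big(\int|\hat u|\Big)^2\le\int\frac1{p+|\zeta|^2}\int(p+|\zeta|^2)|\hat u|^2=O(p^{-1/2}\mathcal D').$$

Together with $|\hat n|=O(\sqrt{\mathcal D})$ and (11), these imply $[\mathcal N]=O(p^{-1/4}\Lambda^{1/2}\mathcal D')$. Since $p^{1/4}\Lambda^{3/2}=o(1)$, Lemma 2 gives

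$$\int W\zeta\Sigma=o(\mathcal D'),\qquad\int W(\hat u,\hat v)=o(\mathcal D')\qquad\text{if }\|W\|_{\mathcal W}=O(\sqrt s\,\Lambda). \tag{19}$$

Taking $W=\sqrt s\,\bar\zeta/(|\zeta|+\delta)$ and using (18), we find

$$J=\sqrt s\int\theta|\hat u|^2+o(\mathcal D')\le O(\sqrt{\mathcal D\mathcal D'})+o(\mathcal D').$$

Thus $\mathcal D'=O(\mathcal D)$.

*Step 3 (Low and high frequencies).* Put $t=|\zeta|/\sqrt s$ and $\kappa=2-\sqrt3$, and fix $R\ge1$. Choose a smooth nonnegative partition of unity $\chi_1(t)+\chi_2(t)+\chi_3(t)=1$. Its terms are supported in $t\le1/8$, $1/16\le t\le2R$, and $t\ge R$, respectively. From now on, the $o(1)$ terms may depend on $R$.

On the support of $\chi_1$, for small $a$,

$$|\hat\Delta|^2\le2|\zeta Z|^2+2|E_z|^2\le\sqrt s\,\theta|Z|^2+2|E_z|^2 .$$

This support has length $O(\sqrt s)$. By (12), (16), and (19),

$$\begin{aligned}
\int\chi_1\mathcal I&\le2\sqrt s\int\chi_1\theta(|Z|^2+|\hat v|^2)+o(\mathcal D)\\
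&=2\sqrt s\int\chi_1\theta|\hat u|^2+o(\mathcal D)\le\kappa s\int\chi_1|\hat u|^2+o(\mathcal D),
\end{aligned}$$

where we used $2\sqrt s\,\theta\le s/4<\kappa s$.

On the support of $\chi_3$,

$$\mathcal I\le2R^{-2}|\zeta\hat u|^2+2|\hat g+\hat n|^2+2R^{-1}|\zeta\hat v||\zeta Z|.$$

By (4) and (18), $\int\chi_3\mathcal I\le C\mathcal D/R+o(\mathcal D)$ with an absolute $C$.

*Step 4 (Middle frequencies).* The support of $\chi_2$ has length $O(R\sqrt s)$. On this set, $E_z,E_v,E_u,\hat g,\hat n$ have $L^2$ norm $o(\sqrt{\mathcal D})$, by (4) and (11). The functions $\sqrt s\,Z,\sqrt s\,\hat v,\sqrt s\,\hat u$ have $L^2$ norm $O(\sqrt{\mathcal D})$, by (18). At a cost $o(\mathcal D)$, we may thus substitute

$$\bar\zeta Z=-\hat\Delta=K^T\hat u,\qquad\hat\rho=\zeta\hat u,\qquad\hat d=\zeta\hat v.$$

With $S=KK^T/s$, so that $0\preceq S\preceq I$, this gives

$$\int\chi_2\mathcal I=s\int\chi_2\big((\hat u,S\hat u)-t^2|\hat u-\hat v|^2-2\operatorname{Re}(\hat v,S\hat u)\big)+o(\mathcal D). \tag{20}$$

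Let $\psi=(3/4)^{1/4}$ and $\nu=(1+t^2-\psi^2)/2$. Apply the two parts of (19) with $W=s\psi t\chi_2/\zeta$ and $W=2s(\nu-t^2)\chi_2$, respectively. Both are admissible by (12), and we obtain

$$s\int\chi_2\psi t\big(t^{-2}(\hat u,S\hat u)+|\hat v|^2-|\hat u|^2\big)=o(\mathcal D),$$

$$2s\int\chi_2(\nu-t^2)\operatorname{Re}(\hat u,\hat v)=o(\mathcal D).$$

Subtract the first from (20) and add the second. The expression multiplying $s\chi_2$ becomes

$$(1-\psi/t)(\hat u,S\hat u)+t(\psi-t)|\hat u|^2-t(t+\psi)|\hat v|^2-2\operatorname{Re}(\hat v,(S-\nu I)\hat u).$$

Its maximum over $\hat v$ is

$$t(\psi-t)|\hat u|^2+\frac{(\hat u,(S^2-S+\nu^2I)\hat u)}{t(t+\psi)}\le\Big(t(\psi-t)+\frac{\nu^2}{t(t+\psi)}\Big)|\hat u|^2 .$$

With $\tau=\sqrt3\,t/\psi$, expansion gives

$$\kappa-t(\psi-t)-\frac{\nu^2}{t(t+\psi)}=\frac{(\tau-1)^2(\tau^2+2\tau-\kappa^2)}{16\,t(t+\psi)} .$$

This is nonnegative for $t\ge1/16$, because then $\tau>0.1$ and $\kappa^2<0.08$.

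Adding the three frequency ranges in (17) yields

$$\mathcal T\le\kappa sU+(C/R+o(1))\mathcal D .$$

For the coin flip, $\kappa s=(1-\varepsilon)p$. For the averaged reset, $\kappa s=2(1-\varepsilon)p$. Choose $R$ large and then $a$ small, depending only on $\varepsilon$. In both cases Lemma 1 gives (13). $\blacksquare$

## Appendix D: Proofs of the Lower Bounds

Take the origin as the reference solution, and put $V_k=\sqrt\beta\sum_iB_iy_i^k$. Let $T=P_m\cdots P_1$, where $P_i$ projects onto the orthogonal complement of the range of $B_i$. In all examples, the iteration is

$$\begin{aligned}
u_k&=T(\ell_{k-1}+Kz_{k-1}+V_{k-1}),&V_k&=u_k-\ell_{k-1}-Kz_{k-1},\\
z_k&=(1-\alpha\mu)z_{k-1}-K^Tu_k,&\ell_k&=(1-\xi_k)u_k-\xi_k\alpha\mu K^{-T}z_{k-1}.
\end{aligned}\tag{21}$$

Let $M_0$ and $M_1$ be its real matrices on the state $(z,\ell,V)$ for $\xi_k=0$ and $\xi_k=1$. Means evolve by $\bar M=qM_0+pM_1$, and second moments by

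$$\mathcal L=qM_0\otimes M_0+pM_1\otimes M_1.$$

If either matrix has spectral radius above one, the mean square of the state has growth rate above one for some initial state. Every initial state is attainable, because $(B_1\cdots B_m)$ is surjective in our examples. Since $K$ is invertible, (21) bounds the state by a constant times $\|z_k\|+\|z_{k-1}\|+\|z_{k-2}\|$. The method then diverges. For the averaged reset, $\bar M$ is the iteration matrix itself.

*Proof of Theorem 3:* First set $\alpha\mu=0$ in (21). Then

$$u_{k+1}=T\big((I-KK^T)u_k+\ell_k-\ell_{k-1}\big),\qquad T=\cos\vartheta\,(1,0)^T(\cos\vartheta,\sin\vartheta).$$

Put $c_0=\cos^2\vartheta$, and start from $z_0=V_0=0$ and $\ell_0=(1/c_0,0)^T$. Both $u_k$ and $\ell_k$ stay on the first complex axis. As scalars, they satisfy $u_1=1$ and, for $k\ge1$,

$$u_{k+1}=(1-\Omega)u_k+c_0(\ell_k-\ell_{k-1}),\qquad\ell_k=(1-\xi_k)u_k.$$

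Since $\Pi(1,0)^T=(c_1,\mathrm i/\sqrt6)^T$,

$$\begin{aligned}
\Omega&=\sin^2\vartheta+\cos\vartheta\,(\cos\vartheta,\sin\vartheta)\big(s\Pi+s^2(I-\Pi)\big)(1,0)^T\\
&=(c_1+c_2)s+\mathrm i\sqrt{c_2/6}\,s^{3/2}+O(s^2).
\end{aligned}$$

The mean $t_k=\mathbb Eu_k$ has characteristic polynomial $\varrho^2-(1+qc_0-\Omega)\varrho+qc_0$. Write its roots as $\varrho_\pm=\sqrt{qc_0}\,e^{\mp\mathrm i\phi}$. Uniformly for $P:=p/s\le1$, we have $\phi^2=\Omega+O(s^2)$. The identity $c_2/(6(c_1+c_2))=c_1^2$ gives

$$\phi=\sqrt{(c_1+c_2)s}+\tfrac{\mathrm i}2c_1s+O(s^{3/2}),\qquad|\varrho_\pm|^2=1-(P+c_2\mp c_1)s+O(s^{3/2}). \tag{22}$$

Moreover,

$$t_k=C_+\varrho_+^{k-1}+C_-\varrho_-^{k-1},\qquad C_\pm=\pm\frac{\varrho_\pm-1}{\varrho_+-\varrho_-}=\frac12+O(\sqrt s).$$

We have $c_1-c_2=1/(4+2\sqrt3)$. Thus, in case 2, (22) shows that the spectral radius of $\bar M$ exceeds one by at least a positive constant times $s$.

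For case 1, variation of constants gives

$$u_k=t_k+c_0\sum_{j=1}^{k-1}t_{k-j}(p-\xi_j)u_j.$$

The terms are orthogonal, so

$$\mathbb E\|u_k\|^2=|t_k|^2+c_0^2pq\sum_{j=1}^{k-1}|t_{k-j}|^2\,\mathbb E\|u_j\|^2. \tag{23}$$

For $P\le1/5.4$,

$$(P+c_2)(P/2+c_2)<0.04462,\qquad c_1^2>0.04465.$$

Choose an absolute $\epsilon_0>0$ so small that $Y=P+c_2+2\epsilon_0$ satisfies

$$Y(Y-P/2)\le c_1^2-\epsilon_0 \tag{24}$$

for all such $P$. Put $\varrho_0=1+\epsilon_0s$ and $\mathcal H=\sum_{k\ge1}|t_k|^2\varrho_0^{-k}$.

If $|\varrho_+|^2\ge\varrho_0$, then $\mathcal H=\infty$. Otherwise, (22) gives $0<\varrho_0-|\varrho_\pm|^2\le(Y\mp c_1)s$ for small $s$. Sum the geometric series in $\mathcal H$. The cross term is $O(s^{-1/2})$, because $|\operatorname{Im}(\varrho_+\bar\varrho_-)|$ has order $\sqrt s$. Hence, for small $s$,

$$c_0^2pq\,\mathcal H\ge(1-O(\sqrt s))\frac{PY}{2(Y^2-c_1^2)}-O(\sqrt s)>1,$$

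where the last inequality uses (24).

If $\mathcal S=\sum_k\varrho_0^{-k}\mathbb E\|u_k\|^2$ were finite, (23) would give $\mathcal S=\mathcal H+c_0^2pq\,\mathcal H\mathcal S>\mathcal S$. Therefore $\mathcal L$ has spectral radius at least $1+\epsilon_0s$.

It remains to restore $\mu>0$. The matrices $\bar M$ and $\mathcal L$ have bounded norm and order at most 144. Since $\|K^{-1}\|_2=1/s$, they change by $O(\alpha\mu/s)=O(s^{199})$. By Elsner's theorem [16], every eigenvalue of a $D\times D$ matrix $M$ lies within

$$(\|M\|_2+\|M'\|_2)^{1-1/D}\|M-M'\|_2^{1/D}$$

of an eigenvalue of any other $D\times D$ matrix $M'$. The spectral radii thus change by $O(s^{199/144})=o(s)$. In each case, the relevant one remains above one. $\blacksquare$

*Proof of Proposition 1:* Here $K=\sqrt s\,I$, and (2) gives $\alpha\mu\le a$ and $p\alpha\mu/\sqrt s\le a\sqrt s$. Thus $\bar M$ is within $O(\sqrt a)$ of the matrix that fixes $z$ and acts by

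$$(\ell,V)\mapsto\big(qT(\ell+V),\ T(\ell+V)-\ell\big). \tag{25}$$

By continuity, it suffices to show that (25) has spectral radius above one.

For case 1, take $B_1=(1,1,1)^T$, $B_2=(1,1,2)^T$, and $B_3=(1,2,2)^T$. At $p=0$, (25) is the direct three-block ADMM for $\sum_iB_iy_i=0$ with zero objective. Chen *et al.* [5] proved that this iteration has spectral radius above one. This persists uniformly for small $p$.

For case 2, take a nonzero $B_i\in\mathbb R^2$ orthogonal to $(\cos(i\pi/m),\sin(i\pi/m))^T$. Then $T(1,0)^T=-\tau(1,0)^T$ with $\tau=\cos^m(\pi/m)$. On this axis, (25) has characteristic polynomial

$$\varrho^2+\tau(1+q)\varrho-\tau q.$$

Its value at $-1$ is $1-\tau(1+2q)<0$, so it has a root below $-1$. $\blacksquare$
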